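# How Hard Is It to Verify Local Linear Feasibility? A Circuit Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-policy linear decision rules for two-stage sample robust optimization are asymptotically optimal under standard assumptions and one technical condition: local linear feasibility at every vertex of the support. Dai and Ho (2026) showed that this condition holds for all globally feasible recourse systems exactly when the support is simple. On other supports they test it one vertex at a time. We determine how far this verification can be improved for rational polytopes and globally feasible systems with $m$ constraints and $r$ recourse variables.

We introduce a circuit number $\gamma_r$, which measures linear dependence among the edge directions at a vertex and vanishes exactly on simple polytopes. The condition can be decided by inspecting sets of at most $\gamma_r$ constraints. Under the Strong Exponential Time Hypothesis (SETH), for every non-simple polytope $P$ and every fixed $r$, the resulting exponent $\gamma_r(P)$ of $m$ is optimal on products of $P$ with simple polytopes. For classes of supports closed under adding an interval-valued parameter, we obtain a dichotomy. Either verification is polynomial for every fixed $r$, or, under SETH, vertex enumeration cannot be improved by any power even for $r=1$. Under SETH, the optimal exponent is exactly $(r+1)^2$ on two-sided budgeted sets with non-integer budgets, and $\Theta(r)$ on one-sided sets with integer budgets.

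## 1 Introduction

Two-stage sample robust optimization approximates a stochastic linear program by protecting the first-stage decision against perturbations of each observed sample. Bertsimas et al. (2022) made the approach tractable by assigning a separate affine recourse policy to each sample. They proved asymptotic optimality under several assumptions, one of which asks for an affine policy that is feasible near each vertex of the support. Following Dai and Ho (2026), we call this assumption A4b, and we write A4a for feasibility of the recourse problem throughout the support.

Dai and Ho proved that A4a implies A4b for all recourse systems if and only if the support is simple. For other supports, they gave a polynomial-time test at one vertex whose edge directions are known. They point out that repeating this test at every vertex may take exponential time. This leaves open whether enumeration is necessary, and whether some non-simple supports are easier than others.

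We answer both questions through the linear dependencies among edge directions. A simple vertex has none. At other vertices, the size of a largest minimal dependency bounds the number of constraints that must act together to violate A4b, and this bound is attained.

The contributions are as follows. They concern rational polytopes and globally feasible systems, and all running-time lower bounds assume SETH.

1. We define the circuit number $\gamma_r$ and decide A4b from sets of at most $\gamma_r$ constraints, without listing vertices or edges. For every non-simple $P$ and fixed $r$, the exponent $\gamma_r(P)$ is optimal on products of $P$ with simple polytopes (Theorems 1 and 2).
2. For classes closed under $\Xi\mapsto\Xi\times[0,1]$, we show that boundedness of $\gamma_1$ separates polynomial-time verification for fixed $r$ from the optimality of vertex enumeration (Theorem 3). On the product of a one-sided budgeted set and a box, verification is coNP-complete with one recourse variable (Corollary 1).
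3. On a single budgeted set, we show that verification is polynomial for fixed $r$ and coNP-complete when $r$ is part of the input (Theorems 4–6).

The table lists the bounds on the optimal exponent of $m$ for fixed $r$. For comparison, A4a has exponent at most $r+1$ on every polytope.

| Supports | Lower bound (SETH) | Upper bound |
|---|---|---|
| Fixed non-simple $P$ times simple polytopes | $\gamma_r(P)$ | $\gamma_r(P)$ |
| Two-sided budgeted, non-integer budget | $(r+1)^2$ | $(r+1)^2$ |
| Two-sided budgeted, integer budget | $(r+1)^2$ | $(r+1)^2+2r+O(1)$ |
| One-sided budgeted, integer budget, $r\ge3$ | $r-1$ | $3r+O(1)$ |

To our knowledge, the procedure of Dai and Ho is the only earlier general algorithm for A4b, and no lower bound was known. Two-stage robust feasibility is coNP-complete in general (see Poss et al., 2026). That fact does not imply our bounds, since all our instances satisfy A4a by construction. Leclère (2026) characterizes when affine rules are exact for *all* right-hand sides, building on the tensor products of cones studied by Namioka and Phelps (1969). Our question concerns one given system. Our circuits are minimal, local versions of the dual certificates for affine rules in Ardestani-Jaafari and Delage (2021) and Leclère (2026). Our encodings of satisfiability use the split-and-list method of Williams (2005) and a pattern encoding familiar from reductions to maximum inner product (see Chen, 2018).

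Section 2 states the verification question. Section 3 develops the circuit characterization, Section 4 treats budgeted sets, and Section 5 concludes. The proofs are in the appendices.

**Notation.** We write $[k]=\{1,\dots,k\}$, $e_j$ for a standard basis vector, and $\mathbf 1_A$ for the indicator vector of $A$. The $i$-th row of a matrix $W$ is $W_i$. We fix one direction vector for each edge at a vertex.

## 2 Preliminaries and the Verification Question

For a fixed first-stage decision, the second-stage constraints form the recourse system
$$Wy+H\xi\ge b,\tag{1}$$
with $m$ rows, $y\in\mathbb R^r$ and $\xi\in\Xi\subset\mathbb R^d$. Throughout, $\Xi$ is a nonempty polytope and all data are rational.

The system is *globally feasible* (A4a) if it has a solution $y$ for each $\xi\in\Xi$. It is *locally linear feasible* at $\zeta\in\Xi$ if an affine map $y(\cdot)$ satisfies (1) on a neighborhood of $\zeta$ in $\Xi$. Assumption A4b requires this at every vertex. A vertex is *simple* if exactly $\dim\Xi$ edges meet there, and $\Xi$ is simple if all its vertices are.

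We assume that $\Xi$ is given by linear inequalities, possibly with auxiliary variables. Let $\lambda$ be the encoding length of $\Xi$ plus that of the longest row of (1).

**Definition 1 (Verification exponent).** For a class $\mathcal C$ of polytopes and fixed $r$, let $\omega_r(\mathcal C)$ be the infimum of all $\omega$ such that A4b can be decided in time $m^\omega\lambda^{O(1)}$ for globally feasible systems on members of $\mathcal C$.

SETH (Impagliazzo and Paturi, 2001) states that for every $\eta>0$ there is a $\kappa$ such that satisfiability of $\kappa$-CNF formulas with $n$ variables cannot be decided in time $O(2^{(1-\eta)n})$.

> **Central Question:** Which feature of the support determines $\omega_r$, and when is vertex enumeration unavoidable?

We first restate A4b in terms of sets of rows. Let $I(\xi)$ be the set of rows that hold with equality for every feasible $y$ at $\xi$. A set $R\subseteq[m]$ is *balanced* if $\sum_{i\in R}\mu_iW_i=0$ for some $\mu>0$. For balanced $R$, put
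$$F(R)=\{\xi\in\Xi:R\subseteq I(\xi)\}.$$
An *affine rule for $R$* is an affine map that satisfies the rows in $R$ on all of $\Xi$.

**Lemma 1.** *Let (1) be globally feasible, let $\zeta\in\Xi$, and let $R$ be balanced.*

*(i) The set $I(\zeta)$ is balanced. The set $F(R)$ is a possibly empty face of $\Xi$, on which every affine rule for $R$ satisfies the rows in $R$ with equality.*

*(ii) If $\zeta\in F(R)$, then $R$ has an affine rule if and only if some matrix $Y$ satisfies*
$$(W_iY+H_i)(\xi-\zeta)\ge0\qquad\forall i\in R,\ \xi\in\Xi.\tag{2}$$

*(iii) System (1) is locally linear feasible at $\zeta$ if and only if $I(\zeta)$ has an affine rule.*

*(iv) A4b holds if and only if every balanced set $R$ with $F(R)\neq\emptyset$ has an affine rule.*

In particular, failure at any point of $\Xi$ implies that A4b fails. The set $I(\zeta)$ is computable by linear programming. By duality, the existence of an affine rule is one further linear program. Hence the test at a given point takes polynomial time without edge directions, and verification of A4b belongs to coNP.

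If the first-stage decision is free, it suffices to test one point $\bar x$ in the relative interior of the set of globally feasible decisions. Indeed, for any decision $x$ in that set, $\bar x$ is a proper convex combination of $x$ and another member. Thus $I(\zeta)$ for $\bar x$ is contained in $I(\zeta)$ for $x$, while (2) does not involve $b$.

Finally, minimal nonempty balanced sets have at most $r+1$ rows. By Farkas' lemma, A4a can therefore be decided in time $m^{r+1}\lambda^{O(1)}$.

## 3 A Geometric Characterization via Edge Circuits

**Definition 2 (Circuit number).** An *$r$-circuit of length $k$* at a vertex consists of vectors $w_1,\dots,w_k\in\mathbb R^r$ and edge directions $v^1,\dots,v^k$ at that vertex, with repetitions allowed, such that

- $\sum_{s\in[k]}w_s(v^s)^\top=0$;
- any $k-1$ of the matrices $w_s(v^s)^\top$ are linearly independent;
- at least two different edges occur.

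The circuit number $\gamma_r(\Xi)$ is the largest length of an $r$-circuit at a vertex of $\Xi$, or $0$ if there is none.

Thus $\gamma_1$ is the largest size of a minimal linearly dependent set of edge directions at a vertex. Padding with zeros gives $\gamma_1\le\gamma_r$. If the directions at a vertex are independent, a vanishing sum splits edge by edge, so there is no $r$-circuit there. Hence $\gamma_r(\Xi)=0$ exactly when $\Xi$ is simple. The same splitting gives
$$\gamma_r(P\times Z)=\gamma_r(P)\qquad\text{for every simple }Z.\tag{3}$$

### 3.1 Sufficiency: Short Circuits Give Fast Verification

**Theorem 1.** *A globally feasible system satisfies A4b if and only if every balanced set $R$ with $|R|\le\gamma_r(\Xi)$ and $F(R)\ne\emptyset$ has an affine rule. Given $k\ge\gamma_r(\Xi)$, A4b can therefore be decided in time $m^k\lambda^{O(1)}$.*

The case $\gamma_r=0$ is the sufficiency of simpleness proved by Dai and Ho. The next proposition shows that ordinary circuits control $\gamma_r$ for every $r$.

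**Proposition 1.** *Every non-simple polytope satisfies $\gamma_r\le\big((r+1)\gamma_1\big)^{\gamma_1}$.*

### 3.2 Necessity and the Exact Exponent

**Theorem 2.** *Let $P$ be a non-simple rational polytope and let $r\ge1$.*

*(i) Some globally feasible system on $P$ with $r$ recourse variables and $\gamma_r(P)$ rows violates A4b, although every proper subset of its rows has an affine rule.*

*(ii) Under SETH,*
$$\omega_r\big(\{P\times Z:Z\text{ is a simple rational polytope}\}\big)=\gamma_r(P).$$

Part (i) is unconditional and shows that the size bound in Theorem 1 is exact on every polytope. In part (ii), the factor $Z$ contributes no circuit and is harmless on its own. It only determines which constraints are tight together.

### 3.3 A Dichotomy

Closure under $\Xi\mapsto\Xi\times[0,1]$ means that the modeler may add an independent interval-valued parameter. Let $V$ denote the number of non-simple vertices of $\Xi$.

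**Theorem 3.** *Let $\mathcal C$ be a class of rational polytopes closed under $\Xi\mapsto\Xi\times[0,1]$.*

*(i) If $\gamma_1$ is bounded on $\mathcal C$, then for every fixed $r$, A4b can be decided in polynomial time for globally feasible systems on $\mathcal C$.*

*(ii) If $\gamma_1$ is unbounded on $\mathcal C$ and SETH holds, then for no $\eta>0$ and $c$ can this be done on the non-simple members of $\mathcal C$ in time $O(V^{1-\eta}(m\lambda)^c)$, even for $r=1$.*

**Corollary 1.** *Deciding A4b is coNP-complete for globally feasible systems with $r=1$ on products of a one-sided budgeted set and a box.*

With $r=1$, the system only places a scalar between affine lower and upper bounds, and A4a reduces to pairwise comparisons of these bounds. The hardness thus comes entirely from A4b.

## 4 Verification on Budgeted Uncertainty Sets

For $\Gamma\in(0,d)$, the two-sided and one-sided budgeted sets (Bertsimas and Sim, 2004) are
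$$\Xi^{\pm}=\{\xi:\|\xi\|_\infty\le1,\ \|\xi\|_1\le\Gamma\},\qquad \Xi^+=\Xi^\pm\cap\mathbb R^d_+.$$
Both $d$ and $\Gamma$ are part of the input. We use the following facts from Propositions 2–5 of Dai and Ho (2026).

- **(E1)** For non-integer $\Gamma$, each vertex of $\Xi^\pm$ has exactly one fractional coordinate. Each edge direction there is supported on that coordinate and at most one other.
- **(E2)** For integer $\Gamma$, each vertex of $\Xi^\pm$ is, up to sign changes, $\mathbf 1_A$ with $|A|=\Gamma$. Its edge directions are $\pm e_l-e_j$ with $j\in A$ and $l\notin A$.
- **(E3)** For integer $\Gamma$, each non-simple vertex of $\Xi^+$ is $\mathbf 1_A$ with $|A|=\Gamma$. The edge directions at such a point are $e_l-e_j$ and $-e_j$ with $j\in A$ and $l\notin A$.
- **(E4)** For non-integer $\Gamma$, the set $\Xi^+$ is simple.

### 4.1 The Two-Sided Set

**Theorem 4.** *Fix $r\ge1$.*

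*(i) On two-sided budgeted sets with non-integer budgets, $\omega_r\le(r+1)^2$, with equality under SETH.*

*(ii) With integer budgets, $\omega_r\le(r+1)^2+2r+O(1)$. Under SETH, $\omega_r\ge(r+1)^2$.*

Here and below, $O(1)$ is an absolute constant. For scalar recourse and non-integer budgets, the theorem gives time $m^4\lambda^{O(1)}$, although there may be exponentially many non-simple vertices. Under SETH, the exponent $4$ cannot be lowered.

### 4.2 The One-Sided Set

**Theorem 5.** *Fix $r\ge1$. On one-sided budgeted sets with integer budgets, $\omega_r\le3r+O(1)$. Under SETH, $\omega_r\ge r-1$ for $r\ge3$.*

These sets have arbitrarily long circuits, as the proof of Corollary 1 shows. The closure assumption in Theorem 3 therefore cannot be dropped. The upper bounds for integer budgets rest on a different fact: a few rows either exclude an affine rule or identify a failing vertex.

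### 4.3 Many Recourse Variables

**Theorem 6.** *Let $r$ be part of the input. Deciding A4b for globally feasible systems is coNP-complete on each of the three classes in Theorems 4 and 5. Under SETH, for no $\eta>0$ and $c$ can it be decided on one-sided sets with integer budgets in time $O\big(\binom d\Gamma^{1-\eta}(m\lambda)^c\big)$.*

The procedure of Dai and Ho performs $\binom d\Gamma$ polynomial-time tests on these one-sided sets. Under SETH, no algorithm can save a fixed power of this factor when $r$ is unrestricted.

## 5 Conclusion and Future Work

Simpleness is the case $\gamma_r=0$ of a quantitative characterization. The circuit number is the exact size of the largest minimal obstruction to A4b. Under SETH, it is also the exact verification exponent once simple factors are allowed.

For integer budgets, we have determined the order of the exponent but not its exact value. The remaining gap is $2r+O(1)$ for both types of sets. Unbounded supports are not treated here.

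## Appendix A. Proofs of Results in Sections 2 and 3

### A.1 Upper Bounds

**Proof of Lemma 1.** By strict complementarity, $I(\zeta)$ is balanced, and some $y^0$ feasible at $\zeta$ has positive slack in every row outside $I(\zeta)$.

For balanced $R$ with multiplier $\mu$, define
$$\psi(\xi)=\sum_{i\in R}\mu_i(H_i\xi-b_i).$$
For every $y$, this equals the $\mu$-weighted sum of the slacks of the rows in $R$. Global feasibility gives $\psi\ge0$ on $\Xi$, and $F(R)$ is the zero set of $\psi$ in $\Xi$. On that set, nonnegative slacks of these rows must vanish. This proves (i).

For (ii), an affine rule has zero slacks at $\zeta$, so its linear part satisfies (2). Conversely, (2) gives the rule $y^0+Y(\xi-\zeta)$.

For (iii), a local affine policy has zero slacks at $\zeta$ in the rows of $I(\zeta)$. Its linear part therefore satisfies (2) for $R=I(\zeta)$ near $\zeta$, and on all of $\Xi$ by convexity. Conversely, if $Y$ satisfies (2) for $I(\zeta)$, then $y^0+Y(\xi-\zeta)$ also satisfies the remaining rows near $\zeta$.

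For (iv), suppose that $F(R)\neq\emptyset$ and $R$ has no affine rule. At a vertex $\zeta$ of $F(R)$, the set $I(\zeta)\supseteq R$ has none either, so A4b fails. Conversely, if A4b fails at $\zeta$, take $R=I(\zeta)$. ∎

**Proof of Theorem 1.** Necessity follows from Lemma 1(iv). For sufficiency, suppose that A4b fails at a vertex $\zeta$ with edge directions $v_1,\dots,v_L$. These generate the tangent cone at $\zeta$. By Lemma 1, the inequalities
$$(W_iY+H_i)v_\ell\ge0\qquad\forall i\in I(\zeta),\ \ell\in[L]$$
have no solution $Y$. Farkas' lemma gives $\nu\ge0$ with
$$\sum_{i,\ell}\nu_{i\ell}W_i^\top v_\ell^\top=0,\qquad\sum_{i,\ell}\nu_{i\ell}H_iv_\ell=-1.\tag{4}$$

Choose a basic solution $\nu$. The pairs $(W_i^\top v_\ell^\top,H_iv_\ell)$ on its support are then linearly independent. Hence $\nu$ is, up to scaling, the only dependence among the matrices $W_i^\top v_\ell^\top$ on that support, and every proper subfamily is independent.

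Suppose that only one edge $v_\ell$ occurs. Then $\sum_i\nu_{i\ell}W_i=0$, so the function $\sum_i\nu_{i\ell}(H_i\xi-b_i)$ is nonnegative on $\Xi$ and vanishes at $\zeta$. By (4), it decreases along $v_\ell$, a contradiction. The pairs $(\nu_{i\ell}W_i^\top,v_\ell)$ on the support therefore form an $r$-circuit.

Let $R$ be the set of rows that occur, so that $|R|\le\gamma_r(\Xi)$. Multiplying the first equation in (4) by a vector having positive inner product with every $v_\ell$ shows that $R$ is balanced. We have $\zeta\in F(R)$, and (4) rules out (2). Thus $R$ has no affine rule.

For each candidate $R$, balancedness, nonemptiness of $F(R)$ and existence of an affine rule are linear programs involving only $\Xi$ and the rows in $R$. Since $\gamma_r\le rd+1$, this gives the time bound. ∎

**Proof of Proposition 1.** We use a theorem of Seymour, published in Ding et al. (1995): if $C$ is a largest circuit of a connected matroid $\mathcal M$ with at least two elements, then every circuit of $\mathcal M/C$ has fewer than $|C|$ elements. The induction is similar in spirit to the bound on matroid depth in Kardoš et al. (2017).

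Consider any list of vectors whose matroid has no circuit longer than $g\ge1$. We claim that a minimally dependent family of matrices $w_s(v^s)^\top$, with each $v^s$ from the list, has size $k\le f(g)$, where
$$f(1)=r+1,\qquad f(g)=(1+r(g-1))f(g-1).$$

The spans of the connected components of the matroid form a direct sum, so the family uses only one component. If that component is a single vector, then $k\le r+1$. This covers the case $g=1$.

Otherwise, project the component along the span of a largest circuit $C$. By Seymour's theorem, the projected vectors have no circuit longer than $g-1$. Since $\dim\operatorname{span}C\le g-1$, the projected matrices have rank at least $k-1-r(g-1)$. They still satisfy a dependence with no zero coefficient. They are therefore covered by their fundamental circuits with respect to a basis. There are at most $1+r(g-1)$ such circuits, each of size at most $f(g-1)$ by induction.

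This proves the claim, and $f(g)\le((r+1)g)^g$. ∎

### A.2 From Circuits to Hard Instances

Let $K$ be a pointed rational polyhedral cone, and let $(w_s,v^s)_{s\in[k]}$ be an $r$-circuit on its extreme rays. The $w_s$ may be taken rational, because the vanishing sum defines a rational subspace and independence is an open condition.

Choose a linear function $\chi$ that is positive on $K\setminus\{0\}$. Scale each ray generator $v$ so that $\chi(v)=1$, and rescale the $w_s$ accordingly. For each $s$, choose a linear function $\varphi_s$ that vanishes at $v^s$ and is at least $1$ at all other generators. Put $h_s=\beta\varphi_s-\chi$.

**Lemma A.1.** *For sufficiently large $\beta$, the system*
$$w_s^\top y+h_s(x)\ge0\qquad\forall s\in[k]\tag{5}$$
*has the following properties.*

*(a) It is feasible for every $x\in K$.*

*(b) After deleting any one row, it has a solution that is linear in $x$ on all of $K$.*

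*(c) It has no affine solution on a neighborhood of $0$ in $K$.*

*Given the generators and the circuit, such a system can be computed in polynomial time.*

**Proof.** (a) Fix a generator $v$. The vectors $w_s$ with $v^s=v$ come from a proper subfamily of the circuit, so they are independent. Choose $y_v$ with $w_s^\top y_v=1$ for these $s$. The corresponding rows hold at $(y_v,v)$. Every other row has value at least $w_s^\top y_v+\beta-1$, which is nonnegative for large $\beta$. Conic combinations give (a).

(b) After deleting a row, independence gives a matrix $Y$ with $w_s^\top Yv^s=1$ for all remaining $s$. For large $\beta$, the same check at the generators shows that $y=Yx$ is a solution.

(c) A local solution $y_0+Yx$ would satisfy $w_s^\top y_0+\varepsilon w_s^\top Yv^s\ge\varepsilon$ for all $s$ and small $\varepsilon>0$. We have $\sum_sw_s^\top Yv^s=0$ and $\sum_sw_s=\sum_sw_s\chi(v^s)=0$. Summing the inequalities gives $0\ge k\varepsilon$, a contradiction.

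All choices require only linear equations and linear programs. ∎

Now let $\pi$ be an affine map with $\pi(\Xi)\subseteq K$. For each $s\in[k]$, let $\mathcal G_s$ be a nonempty list of affine functions that are nonnegative on $\Xi$. We call these functions *guards*. A *selection* takes one member from each list. It is *compatible* if its members have a common zero in $\Xi$.

**Lemma A.2.** *Suppose that, for each compatible selection, there is an affine map $\iota$ with $\pi\circ\iota=\mathrm{id}$ that sends a neighborhood of $0$ in $K$ to common zeros of the selection in $\Xi$. Then*
$$w_s^\top y+h_s(\pi(\xi))+g(\xi)\ge0\qquad\forall s\in[k],\ g\in\mathcal G_s\tag{6}$$
*is globally feasible. It satisfies A4b if and only if no selection is compatible.*

**Proof.** Global feasibility follows from Lemma A.1(a).

Suppose that no selection is compatible. At any $\zeta\in\Xi$, some list then has all its guards positive. A solution of (5) at $\pi(\zeta)$ leaves all rows of this list slack, so none belongs to $I(\zeta)$. The rows of the other lists have an affine rule by Lemma A.1(b). Lemma 1(iii) gives local linear feasibility at $\zeta$.

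Suppose that a selection is compatible. Composing a local affine policy at $\iota(0)$ with $\iota$ would contradict Lemma A.1(c). Hence A4b fails by Lemma 1. ∎

The hypothesis of Lemma A.2 holds in the following *product setting*. The support is $P\times Z$, the cone $K$ is the tangent cone of $P$ at a vertex $\zeta$, the map is $\pi(\xi,z)=\xi-\zeta$, and the guards depend only on $z$. For a common zero $z^*$, take $\iota(x)=(\zeta+x,z^*)$.

### A.3 Encodings of Satisfiability

A *union instance* consists of nonempty lists $\mathcal S_1,\dots,\mathcal S_k$ of subsets of $[N]$ and an integer $u$ such that every selection has a union of size at least $u$. It is *positive* if some selection has a union of size exactly $u$. Let $M$ be the total number of listed sets.

Duplicating every element makes $u$ and all union sizes even. Adding lists $\{\emptyset\}$ increases $k$. Neither operation changes the answer. For $S\subseteq[N]$, write
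$$g_S(z)=\sum_{i\in S}(1-z_i).$$

**Lemma A.3.** *(a) Deciding whether a union instance is positive is NP-hard.*

*(b) Under SETH, for fixed $k\ge2$ and $\eta\in(0,1)$, it cannot be decided in time $M^{k-\eta}N^{O(1)}$.*

**Proof.** (a) Given a 3-CNF formula with $n$ variables, use its $2n$ literals as elements. For each variable, list its two literals as singletons. For each clause, list its literals as singletons. With $u=n$, the instance is positive exactly when the formula is satisfiable.

(b) Split the $n$ variables of a $\kappa$-CNF formula with $D=O(n^\kappa)$ clauses into $k$ groups of nearly equal size. The elements are the pairs $(C,\sigma)$, where $C$ is a clause and $\sigma\in\{0,1\}^k\setminus\{0\}$. For an assignment $\alpha$ to group $s$, let $\alpha(C)\in\{0,1\}$ indicate whether $\alpha$ satisfies $C$. Put the set
$$\{(C,\sigma):\sigma_s\ne\alpha(C)\}$$
in $\mathcal S_s$.

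The union for a selection $(\alpha_1,\dots,\alpha_k)$ misses $(C,\sigma)$ exactly when $\sigma=(\alpha_1(C),\dots,\alpha_k(C))$. It thus misses one element for each satisfied clause, and no others. With $u=N-D$, positivity is equivalent to satisfiability.

Here $M\le k2^{\lceil n/k\rceil}$ and $N=O(n^\kappa)$. The stated running time would give $2^{(1-\eta/k)n}n^{O(1)}$ for every $\kappa$, contrary to SETH. ∎

We also need *block lists*. Split the variables of a $\kappa$-CNF formula into $B\ge\kappa$ blocks of size at most $\lceil n/B\rceil$. For each set of $\kappa$ blocks, list the assignments to those blocks that satisfy all clauses contained in them. This gives $\binom B\kappa$ lists of size at most $2^{\kappa\lceil n/B\rceil}$. Every clause lies within some $\kappa$ blocks, so the formula is satisfiable exactly when there is a mutually consistent selection. We may assume that no list is empty.

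### A.4 Lower Bounds

**Proof of Theorem 2.** Take a longest $r$-circuit of $P$, at a vertex $\zeta$, and let $k=\gamma_r(P)$. System (5) with $x=\xi-\zeta$ proves (i).

The upper bound in (ii) follows from Theorem 1 and (3). For the lower bound, take a union instance with $k$ lists and let
$$Z=\Big\{z\in[0,1]^N:\sum_iz_i\le u+\tfrac12\Big\}.$$
This polytope is simple by (E4), or is a cube if $u=N$. Use the guards $g_S$, $S\in\mathcal S_s$, in the product setting.

A selection is compatible exactly when its union has at most $u$ elements. By Lemma A.2, system (6) violates A4b exactly when the instance is positive. It has $m=M$ and $\lambda=N^{O(1)}$, so Lemma A.3(b) applies. ∎

**Proof of Theorem 3.** Part (i) follows from Theorem 1 and Proposition 1.

For (ii), suppose that such an algorithm exists. We may take $\eta<1$ and $c\ge1$. Fix $\kappa$ and an integer $B\ge2c\kappa/\eta$. Choose $P\in\mathcal C$ with $\gamma_1(P)\ge\binom B\kappa$. This polytope does not depend on the formula.

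Given a $\kappa$-CNF formula with $n$ variables, use the product setting on $P\times[0,1]^n\in\mathcal C$ with a longest $1$-circuit of $P$. Replace each partial assignment $\alpha$ in the block lists by the guard
$$\sum_{i:\alpha_i=1}(1-z_i)+\sum_{i:\alpha_i=0}z_i.$$
Let any remaining list contain only the zero function. Compatibility is now consistency, so A4b fails exactly when the formula is satisfiable.

We have $V=O(2^n)$, $m=O(2^{\kappa n/B})$ and $\lambda=n^{O(1)}$. The algorithm therefore decides satisfiability in time $2^{(1-\eta/2)n}n^{O(1)}$ for every $\kappa$, contrary to SETH. ∎

**Proof of Corollary 1.** Membership in coNP was shown in Section 2. Take a 3-CNF formula with $n$ variables and $k\ge2$ clauses. Let $P$ be the one-sided set with $d=2k$ and $\Gamma=k$. By (E3), the edge directions at $\mathbf 1_{[k]}$ include
$$e_{k+j}-e_j\quad\text{and}\quad e_{k+j}-e_{j'}\qquad(j\in[k]),$$
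where $j'$ is the cyclic successor of $j$ in $[k]$. These are the incidence vectors of a cycle. With weights $+1$ and $-1$, respectively, they form a $1$-circuit of length $2k$.

Use the product setting with $Z=[0,1]^n$. Give each clause a list containing the guard $1-z_i$ for each positive literal and $z_i$ for each negative literal. Let the other $k$ lists contain only the zero function. The construction takes polynomial time, and A4b fails exactly when the formula is satisfiable. ∎

## Appendix B. Proofs of Results in Section 4

### B.1 Two Lemmas for the Upper Bounds

**Lemma B.1.** *Consider linear inequalities in vectors $a,Y_1,\dots,Y_d\in\mathbb R^r$, each involving only $a$ and at most one $Y_j$. If the system is infeasible, then some subsystem of at most $(r+1)^2$ inequalities is infeasible.*

**Proof.** Group the inequalities by the vector $Y_j$ they involve. Put those involving only $a$ in the first group. The values of $a$ for which a given group is solvable form a convex subset of $\mathbb R^r$, and these subsets have empty intersection.

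By Helly's theorem, some $r+1$ or fewer groups are jointly infeasible. They involve at most $r(r+2)$ scalar variables. A second application of Helly's theorem leaves at most $r(r+2)+1=(r+1)^2$ inequalities. ∎

**Lemma B.2.** *Let $\Gamma$ be an integer. Put $k=(r+1)^2$ if $\Xi=\Xi^\pm$, and $k=r+1$ if $\Xi=\Xi^+$. If a globally feasible system violates A4b, then there is a balanced set $R$ with $|R|\le k+2r$ and $F(R)\ne\emptyset$ such that local linear feasibility fails at every point of $F(R)$.*

**Proof.** Let A4b fail at the vertex $\zeta$, and write $I=I(\zeta)$. The proof of Theorem 1 shows that $\zeta$ is non-simple. By (E2) and (E3), we may take $\zeta=\mathbf 1_A$, with edge directions $p-e_j$ for $p\in\mathcal P$ and $j\in A$. Here
$$\mathcal P=\{\pm e_l:l\notin A\}\ \text{ for }\Xi^\pm,\qquad \mathcal P=\{0\}\cup\{e_l:l\notin A\}\ \text{ for }\Xi^+.$$
Condition (2) for row $i$ is therefore equivalent to the existence of a scalar $\theta_i$ with
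$$(W_iY+H_i)p\ \ge\ \theta_i\ \ge\ (W_iY+H_i)e_j\qquad\forall p\in\mathcal P,\ j\in A.\tag{7}$$

*Step 1: a small balanced core.* Since $I$ is balanced, the vectors $W_i$, $i\in I$, positively span their linear span. A minimal positive spanning set of a space of dimension at most $r$ has at most $2r$ elements (Davis, 1954). Let $J\subseteq I$ index such a set. For every $R\subseteq I$, the set $R\cup J$ is then balanced, and $\zeta\in F(R\cup J)$.

Suppose that the conclusion is false. For each $R\subseteq I$ with $|R|\le k$, the set $R\cup J$ must then have an affine rule, and $F(R\cup J)\ne\{\zeta\}$. We derive a solution of (7) for all of $I$, which contradicts Lemma 1.

*Step 2: the scalars $\theta_i$ have a common form.* For each $i\in I$, the face $F(\{i\}\cup J)$ contains an edge at $\zeta$. Fix one, with direction $p-e_{j(i)}$. Any solution of (7) for $\{i\}\cup J$ gives an affine rule for these rows. By Lemma 1(i), its slacks vanish along this edge. Hence
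$$\theta_l=(W_lY+H_l)e_{j(i)}\qquad\forall l\in\{i\}\cup J.\tag{8}$$

Let $J_0\subseteq J$ index a basis of the span of the $W_i$, $i\in I$. Write $W_i=\sum_{l\in J_0}\alpha_{il}W_l$, and define the constant
$$\theta_i^0=\Big(H_i-\sum_{l\in J_0}\alpha_{il}H_l\Big)e_{j(i)}.$$

Now take $R\subseteq I$ with $|R|\le k$, and a solution $(Y,\theta)$ of (7) for $R\cup J$. For each $i\in R$, it restricts to a solution for $\{i\}\cup J$. Equation (8) gives
$$\theta_i-\sum_{l\in J_0}\alpha_{il}\theta_l=\theta_i^0.$$
Choose $a\in\mathbb R^r$ with $W_la=\theta_l$ for all $l\in J_0$. Then $\theta_i=\theta_i^0+W_ia$ for all $i\in R$.

*Step 3: combining the solutions.* By Step 2, any $k$ inequalities of the system
$$(W_iY+H_i)p\ \ge\ \theta_i^0+W_ia\ \ge\ (W_iY+H_i)e_j\qquad\forall i\in I,\ p\in\mathcal P,\ j\in A\tag{9}$$
have a common solution $(a,Y)$. Each inequality involves $a$ and at most one column of $Y$. In the two-sided case, Lemma B.1 shows that (9) is solvable.

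In the one-sided case, substitute $Y'_l=Ye_l-a$. Each inequality now involves only one of the vectors $a,Y'_1,\dots,Y'_d\in\mathbb R^r$. Helly's theorem, applied to each vector separately, shows that (9) is solvable.

In both cases, (7) is solvable for $I$, a contradiction. ∎

Lemma B.2 gives an algorithm. For each balanced $R$ with $|R|\le k+2r$ and $F(R)\ne\emptyset$, compute one point of $F(R)$ and test local linear feasibility there. A4b holds exactly when every test succeeds. The running time is $m^{k+2r}(m\lambda)^{O(1)}$, which proves the upper bounds in Theorems 4(ii) and 5.

### B.2 The Two-Sided Set

**Proof of Theorem 4.** *Upper bound in (i).* For any $r$-circuit, the inequalities $w_s^\top Yv^s\ge1$ are infeasible, while every proper subsystem is feasible. By (E1), each involves one fixed column of $Y$ and at most one other column. Lemma B.1 gives $\gamma_r\le(r+1)^2$, and Theorem 1 applies.

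*A circuit of length $(r+1)^2$.* Let
$$K=\{(t,x)\in\mathbb R\times\mathbb R^{r+1}:\|x\|_1\le t\},$$
whose extreme rays are generated by $(1,\pm e_j)$, $j\in[r+1]$. Let $n_1,\dots,n_r$ be the standard basis of $\mathbb R^r$, and put $n_{r+1}=-\sum_{j\le r}n_j$. For each $j\in[r+1]$, choose an integer basis $n_{j1},\dots,n_{jr}$ of $\mathbb R^r$ with sum $n_j$. Consider the $(r+1)^2$ pairs
$$\big(n_j,(1,-e_j)\big),\qquad\big(n_{ji},(1,e_j)\big)\qquad(j\in[r+1],\ i\in[r]).$$

The associated matrices sum to zero. Suppose that a combination with coefficients $\alpha_j,\alpha_{ji}$ vanishes. The column of $x_j$ gives $\sum_i\alpha_{ji}n_{ji}=\alpha_jn_j$, so $\alpha_{ji}=\alpha_j$. The column of $t$ then gives $\sum_j\alpha_jn_j=0$, so all $\alpha_j$ are equal. The pairs therefore form an $r$-circuit.

*Lower bounds.* Take a union instance with $(r+1)^2$ lists in which $u$ and all union sizes are even. Let $\Xi$ be the two-sided set in the coordinates
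$$\xi=(z,z_0,x)\in\mathbb R^N\times\mathbb R\times\mathbb R^{r+1},$$
with budget $\Gamma=u+\tau$. We take $\tau=\frac12$ for (i) and $\tau=1$ for (ii). Define
$$\pi(\xi)=\Big(\Gamma-z_0-\sum_{i\in[N]}z_i,\ x\Big).$$
The budget constraint gives $\pi(\Xi)\subseteq K$. Use the guards $g_S(z)$, $S\in\mathcal S_s$.

A compatible selection has a union of size at most $u+1$, and hence exactly $u$ by parity. Conversely, for a selection with union $U$ of size $u$, put
$$\iota(t,x)=(\mathbf 1_U,\ \tau-t,\ x).$$
Then $\pi\circ\iota=\mathrm{id}$. For $(t,x)\in K$ with $t\le\tau$, this point belongs to $\Xi$, and all selected guards vanish there.

By Lemma A.2, system (6) is globally feasible and violates A4b exactly when the instance is positive. Since $m=M$ and $\lambda=N^{O(1)}$, Lemma A.3(b) gives $\omega_r\ge(r+1)^2$. ∎

### B.3 The One-Sided Set

**Proof of Theorem 5.** It remains to prove the lower bound. Take a union instance with $k=r-1$ lists. Let $\Xi$ be the one-sided set with $d=N+3$ and $\Gamma=u+2$, and write its points as
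$$\xi=(z,\ 1-p_1,\ 1-p_2,\ q).$$
Consider the following system in the recourse variables $y_0,\dots,y_k$:
$$y_0\ge0,\qquad y_0\le q,\qquad y_0\le p_1,\qquad y_0\ge q-p_2-\sum_{s\in[k]}y_s,$$
$$y_s\le g_S(z)\qquad\forall s\in[k],\ S\in\mathcal S_s.\tag{10}$$

*Global feasibility.* Let $\bar u\ge u$ be the least size of a selected union, and put
$$G(z)=\sum_{s\in[k]}\min_{S\in\mathcal S_s}g_S(z)\ge0.$$
If $U$ is the union of a minimizing selection, then $G(z)\ge g_U(z)\ge\bar u-\sum_iz_i$. Together with the budget constraint, this gives
$$p_1+p_2-q+G(z)\ge\bar u-u.$$

Set $y_0=\min\{p_1,q\}$ and $y_s=\min_{S\in\mathcal S_s}g_S(z)$. The fourth row has slack $p_2+G(z)$ if $q<p_1$, and slack at least $\bar u-u$ otherwise. All other rows clearly hold.

*Negative instances.* Suppose that $\bar u>u$. The solution above leaves the third row slack when $q<p_1$, and the fourth row slack otherwise. Without the third row, $y=(q,0,\dots,0)$ is an affine rule. Without the fourth row, $y=0$ is an affine rule. Thus A4b holds by Lemma 1(iii).

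*Positive instances.* Let $U$ be a selected union of size $u$, and fix $z=\mathbf 1_U$. Then (10) forces $y_s\le0$ for all $s\in[k]$. For small $\varepsilon>0$, consider the four points of $\Xi$ with
$$(p_1,p_2,q)=\varepsilon(1,0,0),\quad\varepsilon(0,1,1),\quad\varepsilon(0,1,0),\quad\varepsilon(1,0,1).$$
The system forces $y_0=0$ at the first three points and $y_0\ge\varepsilon$ at the fourth. The first two points have the same midpoint as the last two, so $y_0$ cannot be affine on them. Hence A4b fails.

The system has $m=M+4$ rows. Lemma A.3(b) gives $\omega_r\ge r-1$ for $r\ge3$. ∎

**Proof of Theorem 6.** Membership in coNP was shown in Section 2. The constructions for Theorems 4 and 5 take polynomial time when the number of lists is part of the input. For Theorem 4, we first pad this number to a perfect square. Lemma A.3(a) then gives coNP-hardness on all three classes.

For the last statement, suppose that such an algorithm exists, with $\eta<1$ and $c\ge1$. Start from the block lists of a $\kappa$-CNF formula. Use one element for each pair consisting of a block and an assignment to that block. Replace each list entry by the set of its $\kappa$ restrictions to blocks.

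Every selection has a union of size at least $B$, with equality exactly when it is consistent. We obtain a union instance with $u=B$ and $N\le B2^{\lceil n/B\rceil}$. For fixed $B$ and $\kappa$, system (10) has
$$\binom d\Gamma=O(N^{B+2}),\qquad m\lambda=O(N^{\kappa+3}).$$
The algorithm therefore runs in time $O(2^{\rho n})$, where
$$\rho=\frac{(1-\eta)(B+2)+c(\kappa+3)}{B}.$$
For every $\kappa$, a sufficiently large $B$ gives $\rho\le1-\eta/2$. This contradicts SETH. ∎
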